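# The Multilinear Kernel Constraint in Continuous-Domain Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar convolution that commutes with all affine maps is a multiple of the identity. Group convolutional networks avoid this kernel constraint by lifting the image to the group and projecting back at the end. We ask whether the constraint returns after the projection, and answer this for polynomial activations of any degree. For $1<p<\infty$, $p\neq2$, a connected linear group admits an $L^p$-stable equivariant polynomial network that is not pointwise exactly when it acts by similarities on some nonzero invariant subspace. For the affine group no such network exists for any $1\le p\le\infty$. Translations and integer matrices already force this. The underlying result is that an $\mathrm{SL}_n(\mathbb Z)$-invariant multilinear Fourier multiplier on $\mathbb R^n$, $n\ge2$, is constant. This holds for any number of arguments and all Hölder exponents in $(1,\infty)$, including the local $L^2$ range.

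## 1 Introduction

Convolutional neural networks commute with translations, and group convolutional networks (G-CNNs) [2] commute with larger groups. Larger groups leave fewer admissible layers. For linear maps between images this is expressed by the kernel constraint [3]. For the affine group $G_n=\mathbb R^n\rtimes\mathrm{GL}_n(\mathbb R)$, $n\geq2$, it leaves only multiples of the identity. Mohaddes and Lederer [1] therefore lift the image to $G_2$, convolve there and project back, and they study the stability of these layers. Related affine architectures appear in [4, 5].

With nonlinear activations, the composite of these layers can combine information from different points of the image (Example 2). In this paper we ask whether it can do so stably, and for which groups. We treat polynomial networks, a class that includes the product nonlinearities of some equivariant models [6].

The closest earlier work falls into two groups. In geometric deep learning, Sergeant-Perthuis, Maier, Bruna and Oyallon [7] proved that a Lipschitz operator on $L^p$, $p<\infty$, that commutes with all diffeomorphisms is pointwise. They asked what happens for smaller groups. For polynomial operators on $\mathbb R^n$, we replace the diffeomorphisms by translations and finitely many shears. For general Lipschitz operators this is impossible (Example 3).

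In harmonic analysis, the use of Besicovitch sets and random signs to disprove multiplier bounds is due to Fefferman [8]. Kenig and Tomas [9] studied linear multipliers invariant under indefinite orthogonal groups, and we claim no novelty for linear operators. Diestel and Grafakos [10] and Gautam [11] adapted Fefferman's argument to bilinear multipliers of curved domains when some exponent is below 2. Keeping one argument fixed while the others carry random signs is a device from [11].

Our Theorem 5 follows this line. It gives nothing when all exponents are at least 2, which is the case relevant to $L^2$-stability. There we show only that certain line integrals of the kernel vanish, and we conclude with a uniqueness theorem for such integrals (Theorem 7).

There are two main results.

1. For $1<p<\infty$, $p\ne2$, we determine in every dimension the connected linear groups that admit a stable equivariant polynomial network that is not pointwise.
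2. For every group containing $\mathrm{SL}_n(\mathbb Z)$, we exclude such networks for all $p$. We assume no locality of the network and no regularity of its kernels.

### 1.1 Preliminaries

An *image* is a real function $f\in C_c^\infty(\mathbb R^n)$ with $|f|\le1$. We write $\hat f(\xi)=\int f(z)e^{-2\pi iz\cdot\xi}dz$.

**Definition 1 (Polynomial network).** A polynomial network is a map $\Sigma f=\sum_{m=0}^{m_0}T_m(f,\dots,f)$, where each $T_m$ is a symmetric $m$-linear map from $C_c^\infty$ to $L^1_{\rm loc}$. It is *pointwise* if $\Sigma f(z)=\pi(f(z))$ for a polynomial $\pi$.

**Definition 2 (Equivariance and stability).** For $H\subset\mathrm{GL}_n(\mathbb R)$, the network is *$H$-equivariant* if $\Sigma(f\circ g)=(\Sigma f)\circ g$ for all $g\in\mathbb R^n\rtimes H$. It is *$L^p$-stable* if there is a constant $c$ with
$$\|\Sigma f_1-\Sigma f_2\|_p\le c\,\|f_1-f_2\|_p\quad\text{for all images }f_1,f_2.$$

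**Definition 3 (Conformal subspace).** A conformal subspace of $H$ is a nonzero invariant subspace of $\mathbb R^n$ on which $H$ acts by similarities of some inner product.

**Example 1 (The factors of $\mathrm{GL}_2$).** In [1], $\mathrm{GL}_2(\mathbb R)$ is factored into the rotation-dilation group $K_0$ and a triangular group $H_{(1,0)}$. The plane is conformal for $K_0$, and the invariant line is conformal for $H_{(1,0)}$. The full group has no conformal subspace.

**Definition 4 (Type of a form).** An $M$-linear form $\Lambda$ on $C_c^\infty(\mathbb R^n)$ has *type* $(p_1,\dots,p_M)$ if
$$1\le p_i\le\infty,\qquad \sum_i1/p_i=1,\qquad|\Lambda(f_1,\dots,f_M)|\le C\prod_i\|f_i\|_{p_i}.$$
It is *invariant* under an affine map $g$ if composing all arguments with $g$ multiplies it by $|\det g|^{-1}$. It is *pointwise* if it is a multiple of $\int\prod_if_i$.

We identify a form with its Schwartz kernel. It has the *symbol* $\mathfrak m$ if
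$$\Lambda(f_1,\dots,f_M)=\int_{\xi_1+\dots+\xi_M=0}\mathfrak m(\xi)\prod_i\hat f_i(\xi_i).$$

### 1.2 Group convolutional architecture

The lifting layer sends an image to the function
$$\mathcal Kf(z,A)=\int k(y)f(z+Ay)\,dy$$
on $\mathbb R^n\rtimes H$. Group convolutions and activations act on such functions, and the projection layer integrates over $A\in H$. If the activations are polynomials in the channels and the projection converges, the composite is an $H$-equivariant polynomial network.

**Example 2 (A cubic affine network).** Let $\hat k_1,\hat k_2,\hat k_3$ be even nonnegative bumps near $\pm e_1$, $\pm e_2$ and $\pm(e_1+e_2)$, and put
$$\Sigma f(z)=\int_{\mathrm{GL}_2(\mathbb R)}\prod_{i=1}^3\mathcal K_if(z,A)\,\frac{dA}{|\det A|^2}.$$
At input frequencies $(\xi_1,\xi_2,a\xi_1+b\xi_2)$, the multiplier of this operator is
$$\iint\hat k_1(\eta_1)\hat k_2(\eta_2)\hat k_3(a\eta_1+b\eta_2)\,\frac{d\eta_1\,d\eta_2}{\det(\eta_1,\eta_2)^2}.$$
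It is bounded, so the projection converges absolutely for every image. It is nonnegative, nonzero, and supported where $|a|$ and $|b|$ are close to 1. Hence $\Sigma$ is affine equivariant and not pointwise.

## 2 Main Result

### 2.1 Problem Statement

We want to know whether a network like that of Example 2 can be stable.

**Theorem 1 (Rigidity of affine networks).** *Let $n\ge2$ and $1\le p\le\infty$. Every $L^p$-stable, $\mathrm{SL}_n(\mathbb Z)$-equivariant polynomial network is pointwise.*

**Theorem 2 (Classification of connected groups).** *Let $1<p<\infty$, $p\ne2$, and let $H$ be a connected Lie subgroup of $\mathrm{GL}_n(\mathbb R)$. An $L^p$-stable, $H$-equivariant polynomial network that is not pointwise exists if and only if $H$ has a conformal subspace.*

Both follow from a statement about forms.

**Theorem 3 (Multilinear kernel constraint).** *A translation invariant multilinear form $\Lambda$ on $\mathbb R^n$, $n\ge2$, is pointwise in each of the following cases.*

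*(a) It is $\mathrm{SL}_n(\mathbb Z)$-invariant, and for each $i$ it has a type with $p_i<\infty$.*

*(b) It has a type with some $p_i<2$, and it is invariant under $\mathrm{SL}_n(\mathbb Z)$ or under a connected Lie subgroup of $\mathrm{GL}_n(\mathbb R)$ without a conformal subspace.*

*Proof of Theorems 1 and 2.* Let $\Sigma$ be stable and equivariant. By scaling the input and polarizing, each $T_m$ is equivariant, and $T_0$ is constant. Differentiating the stability bound gives
$$\Big\|\sum_m m\,T_m(h,f,\dots,f)\Big\|_p\le c\|h\|_p\qquad(\|f\|_\infty<1).$$
Fix $m\geq1$ and substitute $f=\sum_{i=2}^mt_if_i$ with $\|f_i\|_\infty\le1$ and $|t_i|<1/m_0$. The coefficient of $t_2\cdots t_m$ is $m!\,T_m(h,f_2,\dots,f_m)$. It is a fixed linear combination of finitely many values of this polynomial in $t$, so
$$\|T_m(h,f_2,\dots,f_m)\|_p\le C\|h\|_p\prod_{i\ge2}\|f_i\|_\infty .$$
Thus the form $\int f_0\,T_m(f_1,\dots,f_m)$, extended to complex arguments, has type $(p',p,\infty,\dots,\infty)$. By symmetry, $p$ may be placed in any input slot. Theorem 3(b) applies if $p\ne2$, and Theorem 3(a) applies to $\mathrm{SL}_n(\mathbb Z)$ if $p=2$. This proves Theorem 1 and the necessity in Theorem 2, which is vacuous for $n=1$.

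Conversely, let $V$ be conformal. Let $Q$ act on each coset of $V$ as the bilinear multiplier with symbol $\xi\cdot\eta/(|\xi|^2+|\eta|^2)$. Elements of $\mathbb R^n\rtimes H$ map cosets to cosets by similarities, so $Q$ is equivariant. By the Coifman–Meyer theorem [12], a bilinear symbol that is homogeneous of degree zero and smooth off the origin gives a bounded map $L^p\times L^\infty\to L^p$. Integrating over the cosets shows that $\Sigma f=Q(f,f)$ is stable. Its symbol is symmetric and nonconstant, so it is not pointwise. ∎

**Remark 1.** Let $\Sigma$ be an affine equivariant polynomial network that is not pointwise, with $n\geq2$ and $p<\infty$. Theorem 1 and a dilation give, for every $\epsilon>0$, images with $\|f_1-f_2\|_p<\epsilon$ and $\|\Sigma f_1-\Sigma f_2\|_p\ge1$.

**Remark 2 (Global pooling).** Let $\Sigma$ be a real-valued polynomial that is invariant under $\mathbb R^n\rtimes\mathrm{SL}_n(\mathbb Z)$, $n\geq2$, and satisfies $|\Sigma f_1-\Sigma f_2|\le c\|f_1-f_2\|_1$ on images. Its multilinear components have type $(1,\infty,\dots,\infty)$. Hence $\Sigma f=\Sigma0+\int\pi(f)$, so $\Sigma$ depends only on the histogram of $f$.

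### 2.2 Kernel Computation

Theorem 3 rests on the next four theorems, whose proofs are in the Appendix. Let $\Omega_r$ denote the set of $r$-tuples of distinct points. The first step removes the pointwise products hidden in $\Lambda$.

**Theorem 4 (Reduction to distinct points).** *Let $\Lambda$ be translation invariant, have a type, and not be pointwise. There are a partition $I_0,\dots,I_r$ of its slots, with $r\ge1$, and a form $L$ with a bounded symbol $\mathfrak n$ such that*
$$\Lambda(f_1,\dots,f_M)=L\Big(\prod_{i\in I_0}f_i,\dots,\prod_{i\in I_r}f_i\Big)\tag{1}$$
*whenever functions in different blocks have disjoint supports. The restriction of $L$ to $\Omega_{r+1}$ is nonzero and has every affine invariance of $\Lambda$.*

We obtain a contradiction by showing that this restriction vanishes. An exponent below 2 gives this directly.

**Theorem 5 (Blocks with a small exponent).** *Suppose that $\Lambda$ has a type with $p_i<2$ for some $i\in I_0$, and is invariant under $e^X$ for a nilpotent matrix $X$. Let $\ell,\ell'$ be linear forms with $\ell=\ell'X$ and $\ell X=0$. Then $L$ vanishes near every point of $\Omega_{r+1}$ at which $\ell(z_j)\ne\ell(z_0)$ for all $j\ge1$.*

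### 2.3 Integrals over Lines

Let $n=2$ and $r\ge2$, and fix a Borel representative of $\mathfrak n$. For a unit vector $\theta$, let $R^0_\theta L$ be the distribution in $(s,z_1,\dots,z_r)$ whose symbol is the restriction of $\mathfrak n$ to $\zeta_0\in\mathbb R\theta$. For almost every $\theta$, it is the integral of $L$ over the line $\theta\cdot z_0=s$ (Lemma 4). Define $R^i_\theta L$ in the same way for the other variables.

We say that $L$ satisfies the *line condition* if, for every $i$ and almost every $\theta$, the distribution $R^i_\theta L$ vanishes where the remaining points are distinct and none of them lies on the line.

**Theorem 6 (Vanishing of line integrals).** *Under hypothesis (a), with $n=2$ and $r\ge2$, the form $L$ satisfies the line condition.*

**Theorem 7 (Uniqueness).** *Let $n=2$ and $r\ge2$. An $(r+1)$-linear form with a bounded symbol that satisfies the line condition vanishes on $\Omega_{r+1}$.*

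The line condition in a single variable would not suffice. For instance, an even homogeneous Calderón–Zygmund kernel integrates to zero over every line that misses its singularity.

*Proof of Theorem 3(a).* First let $n=2$, and suppose that $\Lambda$ is not pointwise. Theorems 4, 6 and 7 exclude $r\ge2$.

If $r=1$, then $\mathfrak n$ is a function on $\mathbb R^2$. For $\gamma\in\mathrm{SL}_2(\mathbb Z)$, the kernel with symbol $\mathfrak n\circ\gamma-\mathfrak n$ is supported on the diagonal, so this symbol is constant by Lemma 1. Iterating $\gamma$ shows that the constant is zero, since $\mathfrak n$ is bounded. The linear action of $\mathrm{SL}_2(\mathbb Z)$ on $\mathbb R^2$ is ergodic [13, §2.2]. So $\mathfrak n$ is constant and $L$ vanishes on $\Omega_2$, a contradiction.

For $n>2$, fix test functions $h_i$ on $\mathbb R^{n-2}$ and apply the planar case to $(f_i)\mapsto\Lambda(f_i\otimes h_i)$. On the support of $\Lambda$, all points therefore share their first two coordinates. The same holds for any pair of coordinates. So $\Lambda$ is supported on the diagonal, and Lemma 1 and translation invariance show that it is pointwise. ∎

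*Proof of Theorem 3(b).* Suppose that $\Lambda$ is not pointwise. Number the blocks so that $I_0$ contains the small exponent, and take $(z_0,\dots,z_r)\in\Omega_{r+1}\cap\operatorname{supp}L$.

For $\mathrm{SL}_n(\mathbb Z)$, choose an integer vector $v$ with $v\cdot(z_j-z_0)\neq0$ for all $j\ge1$, and a nonzero integer vector $w\perp v$. Theorem 5 with $X=wv^\top$, $\ell=v^\top$ and $\ell'=w^\top/|w|^2$ gives a contradiction.

For a connected group $H$, take a Levi subalgebra of its Lie algebra $\mathfrak h$. Choose a copy of $\mathfrak{sl}_2(\mathbb R)$ in each noncompact simple ideal of this subalgebra, and let $\mathfrak a$ be their diagonal (zero if there are none).

We claim that $\mathfrak a$ acts nontrivially on every irreducible $H$-invariant subspace $V$. Otherwise all these ideals act trivially on $V$. The image of $\mathfrak h$ in $\mathfrak{gl}(V)$ is reductive, so it is then the sum of a compact semisimple algebra and a centre. By Schur's lemma, the centre lies in a copy of $\mathbb R$ or $\mathbb C$. Thus $H$ acts on $V$ by positive multiples of elements of a compact group. So $V$ is conformal, contrary to the hypothesis.

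Let $X\in\mathfrak a$ be nonzero and nilpotent, and put $\mathcal L=\{\ell'X:\ell'X^2=0\}$. For $w\ne0$, the claim shows that the span of $Hw$ contains an irreducible $\mathfrak a$-module of dimension at least 2. This module has an $\mathfrak a$-invariant complement in $\mathbb R^n$, and $X$ acts on it as a single Jordan block. So some $\ell\in\mathcal L$ is nonzero on it.

Hence $(h,\ell)\mapsto\ell(hw)$ is a nonzero analytic function on the connected manifold $H\times\mathcal L$. We can therefore choose $(h,\ell)$ with $\ell(h(z_j-z_0))\neq0$ for all $j\ge1$. The point $(hz_0,\dots,hz_r)$ lies in $\operatorname{supp}L$, contradicting Theorem 5. ∎

## 3 Examples

The following examples show that the hypotheses are needed.

**Example 3 (Non-polynomial maps).** For $n\geq2$ and $p<\infty$, let $d(f)$ be the $L^p$ distance from $f$ to the indicator functions of ellipsoids. Put $\Sigma f=d(f)f/\|f\|_p$ and $\Sigma0=0$. This map is affine equivariant. It is 3-Lipschitz, because $d$ is 1-Lipschitz and $d(f)\le\|f\|_p$. It nearly erases smoothed ellipsoids but not smoothed cubes, so it is not pointwise.

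**Example 4 (The exponent 2).** The connected Lorentz group on $\mathbb R^3$ has no conformal subspace. The linear multiplier given by the indicator of the solid double light cone is equivariant and $L^2$-stable. So Theorem 2 fails for $p=2$, $n=3$.

In the plane it does hold for $p=2$. A connected group without a conformal subspace then contains $\mathrm{SL}_2(\mathbb R)$, since $\mathfrak a\neq0$, and Theorem 1 applies.

**Example 5 (Other scalings).** The planar trilinear form with kernel $\mathrm{p.v.}\,1/\det(z_1-z_0,z_2-z_0)$ is $\mathrm{SL}_2(\mathbb R)$-invariant. It is bounded for $1<p_i<2$ with $\sum1/p_i=2$ [14, 15]. So the condition $\sum1/p_i=1$ cannot be dropped from Theorem 3.

## 4 Conclusion

For polynomial networks, the kernel constraint returns after the projection as soon as stability is required. For $1<p<\infty$, $p\ne2$, the connected groups that escape it are exactly those with a conformal subspace. For $n\geq2$ the affine group escapes it for no $p$, and neither does its subgroup $\mathbb R^n\rtimes\mathrm{SL}_n(\mathbb Z)$.

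We have not treated non-polynomial activations such as the ReLU, where Example 3 shows that a proof must use the architecture. The classification of connected groups for $p=2$, $n\ge3$, also remains open.

## 5 Appendix

Throughout, $\psi$ is a test function equal to 1 near the origin. We call a distribution $U$ on an open set *tame* if $\widehat{\varphi U}$ is bounded for every test function $\varphi$. This is a local property.

**Lemma 1.** *A distribution of the form $\varphi\mapsto\int_\Gamma\mathfrak u\,\hat\varphi$, with $\Gamma$ a subspace and $\mathfrak u$ bounded, is tame. The tame distributions supported in a subspace $\Delta$ are exactly the maps $\varphi\mapsto\langle\sigma,\varphi|_\Delta\rangle$ with $\sigma$ tame.*

*Proof.* The first claim holds because $\int_\Gamma|\hat\varphi(\cdot+\xi)|$ is bounded in $\xi$. A compactly supported distribution on $\Delta$ is a finite sum of transversal derivatives of distributions on $\Delta$. Its Fourier transform is therefore a polynomial in the transversal frequencies. If it is bounded, that polynomial has degree zero. The converse is immediate. ∎

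### Proof of Theorem 4

By translation invariance, $\Lambda$ has a symbol $\mathfrak m$ that is a tempered distribution. Apply the type bound to $f_i(z)=e^{2\pi i\xi_i\cdot z}e^{-\pi|\epsilon z|^2}$ with $\sum\xi_i=0$. Both $\int\prod f_i$ and $\prod\|f_i\|_{p_i}$ are constant multiples of $\epsilon^{-n}$. So the Gaussian mollifications of $\mathfrak m$ are uniformly bounded, and $\mathfrak m\in L^\infty$.

Choose a tuple in $\operatorname{supp}\Lambda$ with the largest number $r+1$ of distinct entries, and let $I_0,\dots,I_r$ be its classes of equal entries. Lemma 1 gives $r\ge1$. Let $\Delta$ be the space of tuples that are constant on each block. Let $O$ be the open set of tuples whose entries in different blocks differ. By maximality, $O\cap\operatorname{supp}\Lambda\subset\Delta$.

Multiply the kernel by the product of $\psi((z_i-z_{i'})/\epsilon)$ over all pairs $i,i'$ in a common block. This leaves it unchanged on $O$. Each factor replaces the symbol by an integral of its translates with total weight at most $\|\hat\psi\|_1$, so the symbols stay uniformly bounded.

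Take a weak-$*$ limit point as $\epsilon\to0$. The corresponding kernel is supported in $\Delta$ and equals $\Lambda$ on $O$. By Lemma 1 it is given by a distribution $L$ on $\Delta$, which proves (1). This kernel is unchanged by the factors $e^{2\pi i\eta\cdot(z_i-z_{i'})}$ with $i,i'$ in a common block. So its symbol is a bounded function $\mathfrak n$ of the block sums of the frequencies, and $\mathfrak n$ is the symbol of $L$.

Finally, $L|_{\Omega_{r+1}}$ corresponds to $\Lambda|_O\neq0$, and $O$ is affine invariant. ∎

### Two lemmas for Theorems 5 and 6

The first lemma is a variant of Keich's form of the Besicovitch construction [16]. The weights are chosen so that the tubes separate on both sides of the region where they overlap.

**Lemma 2.** *Let $J$ be a compact interval inside an open interval $J'$, and let $b>0$. There is $c>0$ with the following property. For every $\epsilon>0$ there are $\delta>0$, a finite set $\mathcal Y$ of affine functions with rational slopes, and a bounded open set $E_1\subset J'\times\mathbb R$ of area less than $\epsilon$, such that:*

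*(i) $E_1$ contains $E_0=\{(x,Y(x)+\beta):x\in J,\ Y\in\mathcal Y,\ 0\le\beta\le\delta\}$;*

*(ii) for large $N$, the maps*
$$g_{Y,j}(x,y)=(x,\;y+NY(x)+2bj),\qquad Y\in\mathcal Y,\quad j\in\mathbb Z,\quad 1\le j\le N\delta/(2b),$$
*number at least $cN$ and send $(\mathbb R\setminus J')\times(-b,b)$ to pairwise disjoint sets.*

*Proof.* After enlarging $J$ and making a rational change of variable, we may assume $J=[0,1]$ and $J'\supset(-d,1+d)$ with $d>0$ rational. For $\omega\in\{0,1\}^m$, put
$$Y_\omega(x)=\sum_{i=1}^m\omega_i2^{-i}w_i(x),\qquad w_i(x)=\frac{x-i/m}{d+i/m},\qquad\delta=\frac{2^{-m}d}{1+d}.$$
For $x\notin J'$, the numbers $|w_i(x)|$ are nonincreasing in $i$ and at least $d/(1+d)$. If $\omega$ and $\omega'$ first differ at $i$, then
$$|Y_\omega(x)-Y_{\omega'}(x)|\ge|w_i(x)|\Big(2^{-i}-\sum_{i<l\le m}2^{-l}\Big)\ge\delta .$$
This gives (ii) with $c=d/(4b(1+d))$.

For $x\in[(j-1)/m,j/m]$, the first $j-1$ terms of $Y_\omega(x)$ give at most $2^{j-1}$ values. The remaining terms range over an interval of length at most
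$$\sum_{i\ge j}2^{-i}\frac{i-j+1}{md}=\frac{4\cdot2^{-j}}{md}.$$
So the section of $E_0$ at $x$ has length at most $2/(md)+2^{j-1-m}$, and $|E_0|\le2/(md)+1/m$. Take $m$ large, and let $E_1$ be a small neighbourhood of $E_0$. ∎

**Lemma 3.** *Fix a type of $\Lambda$ and put $a=\sum_{i\in I_0}1/p_i$. Let $u_1,\dots,u_r$ be test functions with disjoint supports in a bounded open set $B$. Let $g_1,\dots,g_P$ be volume-preserving affine maps that leave $\Lambda$ invariant. Let $E$ be a bounded open set such that $E,g_1B,\dots,g_PB$ are pairwise disjoint.*

*(i) For $F\in C_c^\infty(E)$,*
$$\Big|\frac1P\sum_\nu L(F\circ g_\nu,u_1,\dots,u_r)\Big|\le C\,(|E|/P)^a\,\|F\|_\infty .$$

*(ii) If $p_{i_0}<2$ for some $i_0\in I_0$, and $u_0$ is a test function with $g_\nu(\operatorname{supp}u_0)\subset E$ for all $\nu$, then*
$$|L(u_0,\dots,u_r)|\le C\,(|E|/P)^{a-1/2}\,\|u_0\|_2 .$$

*The constant depends only on $\Lambda$, the type, $B$ and $u_1,\dots,u_r$.*

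*Proof.* Using cutoffs, write $u_l=\prod_{i\in I_l}w_i$ for $l\ge1$. The factors can be supported in $B$, with disjoint supports for different blocks. For $i\notin I_0$, put
$$f_i=\sum_\nu\varepsilon_{i,\nu}\,w_i\circ g_\nu^{-1}.$$
Independently for each $\nu$, the signs $(\varepsilon_{i,\nu})_i$ are uniform subject to having product 1. Then $\mathbb E\prod_i\varepsilon_{i,\nu_i}$ is 1 if all $\nu_i$ agree, and 0 otherwise. By disjointness, $\prod_{i\notin I_0}\|f_i\|_{p_i}\le CP^{1-a}$.

For (i), put $F$ in one slot of $I_0$. In the other slots of $I_0$, put a cutoff in $C_c^\infty(E)$ with values in $[0,1]$ that equals 1 on $\operatorname{supp}F$. Invariance and (1) give
$$\mathbb E\,\Lambda(f_1,\dots,f_M)=\sum_\nu L(F\circ g_\nu,u_1,\dots,u_r).$$
The type bound is $C\|F\|_\infty|E|^aP^{1-a}$.

For (ii), use $f_{i_0}=\sum_\nu\varepsilon_{i_0,\nu}\,u_0\circ g_\nu^{-1}$ in place of $F$, and include $i_0$ among the slots whose signs have product 1. Let the cutoffs equal 1 on every $g_\nu(\operatorname{supp}u_0)$. The expectation is now $P\,L(u_0,\dots,u_r)$. By Hölder's inequality and orthogonality of the signs,
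$$\mathbb E\|f_{i_0}\|_{p_{i_0}}\le|E|^{1/p_{i_0}-1/2}P^{1/2}\|u_0\|_2 .$$
The type bound now gives (ii). ∎

### Proof of Theorem 5

The forms $\ell,\ell'$ are independent, since $\ell\ne0$. Choose coordinates $(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ with $x=\ell$ and $y=\ell'$. The map $e^{tX}$ acts on the first two coordinates by $(x,y)\mapsto(x,y+tx)$. It preserves $Z=\{x=y=0\}$ and has determinant 1 there.

Let $u_0,\dots,u_r$ be supported in small disjoint neighbourhoods of $z_0,\dots,z_r$. Choose $J\subset J'$, $b$, and a bounded open set $B$ containing the supports of $u_1,\dots,u_r$, so that
$$\operatorname{supp}u_0\subset J\times(-b,b)^{n-1},\qquad B\subset(\mathbb R\setminus J')\times(-b,b)^{n-1}.$$
Apply Lemma 2, with $N$ a large multiple of the denominators of the slopes. Each $g_{Y,j}$ is induced by a map $\tilde g$ that consists of some $e^{tX}$, $t\in\mathbb Z$, followed by a translation. For each such $\tilde g$, use all the maps
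$$z\mapsto\tilde g(z+\lambda),\qquad\lambda\in2b\mathbb Z^{n-2}\subset Z,\quad|e^{tX}\lambda|\le\varrho .$$
They send $B$ to disjoint sets. For large $\varrho$ their total number is $P\ge c'N\varrho^{n-2}$, with $c'$ independent of $\epsilon$.

If $N$ and then $\varrho$ are large, these maps send $\operatorname{supp}u_0$ into
$$E=\{(x,y,w):(x,y/N)\in E_1,\ |w|<2\varrho\}.$$
Thus $|E|/P\le C\epsilon$. Since $a>1/2$, Lemma 3(ii) with $\epsilon\to0$ gives $L(u_0,\dots,u_r)=0$. ∎

### Proof of Theorem 6

**Lemma 4.** *For almost every $\theta$ and every test function $\Theta$,*
$$\lim_{N\to\infty}\big\langle L,\Theta(\theta\cdot z_0,\ \theta^\perp\!\cdot z_0/N,\ z_1,\dots,z_r)\big\rangle=\big\langle R^0_\theta L,\Theta(s,0,z_1,\dots,z_r)\big\rangle.\tag{2}$$
*For almost every pair $(\theta,\theta')$, the corresponding limits define $R^1_{\theta'}R^0_\theta L$ and $R^0_\theta R^1_{\theta'}L$, and these two distributions agree. The same holds for any two variables.*

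*Proof.* Use $\zeta_0,\dots,\zeta_{r-1}$ as coordinates on $\{\sum\zeta_j=0\}$. Before the limit, the left side of (2) is the integral of
$$\mathfrak n(\rho\theta+a\theta^\perp/N,\zeta_1,\dots,\zeta_{r-1})\;\hat\Theta(\rho,a,\zeta_1,\dots,\zeta_r)$$
with respect to $\rho,a,\zeta_1,\dots,\zeta_{r-1}$.

For almost every $\theta$, almost every point of the hyperplane $\zeta_0\in\mathbb R\theta$ is a Lebesgue point of $\mathfrak n$. The first factor then converges in $L^1_{\rm loc}$ to its value at $a=0$. To see this, average over translations of size at most $1/N$ within the hyperplane, and use the Lebesgue property and the continuity of translation in $L^1_{\rm loc}$. Since $\mathfrak n$ is bounded, (2) follows.

As $r\ge2$, the frequency $\zeta_1$ is still a free coordinate, so the argument can be repeated. In either order, the resulting symbol is the restriction of $\mathfrak n$ to $\zeta_0\in\mathbb R\theta$, $\zeta_1\in\mathbb R\theta'$. ∎

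We now prove Theorem 6. By symmetry it suffices to treat $i=0$. Choose a type for which $a>0$ in Lemma 3.

Almost every real $\alpha$ has rational approximations with $q^2|\alpha-p/q|\to0$ [17]. Hence almost every $\theta$ satisfies (2) and admits integer vectors $v$, $|v|\to\infty$, whose angle $\phi$ with $\theta$ satisfies $|v|^2\phi\to0$. Fix such a $\theta$.

Let $u_1,\dots,u_r$ have disjoint supports. Let $\chi$ be supported in a compact interval $J$ that misses each $\theta\cdot\operatorname{supp}u_j$. We must show that
$$\gamma:=\langle R^0_\theta L,\chi\otimes u_1\otimes\dots\otimes u_r\rangle=0 .$$

Use the coordinates $x=v\cdot z/|v|$ and $y=v^\perp\!\cdot z/|v|$. There are $J'\supset J$, $b$ and a bounded open neighbourhood $B$ of the supports of the $u_j$, all independent of $v$, such that $B\subset(\mathbb R\setminus J')\times(-b,b)$ for large $|v|$.

Fix $\epsilon$ and apply Lemma 2. Let $N_0$ be a common denominator of the slopes, and put $N=N_0|v|^2$. The linear part of each $g_{Y,j}$ is $z\mapsto z+t(v\cdot z)v^\perp$ with $t\in\mathbb Z$, so it lies in $\mathrm{SL}_2(\mathbb Z)$.

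Take $\Phi\in C_c^\infty(E_1)$ with $0\le\Phi\le1$ and $\Phi=1$ on $E_0$, and put $F=\chi(x)\Phi(x,y/N)$. Then $F\circ g_{Y,j}=\Theta_{Y,\beta}(x,y/N)$, where $\beta=2bj/N\in[0,\delta]$ and
$$\Theta_{Y,\beta}(x,y)=\chi(x)\,\Phi(x,y+Y(x)+\beta),\qquad\Theta_{Y,\beta}(x,0)=\chi(x).$$
These functions form a compact family of test functions that does not depend on $v$.

Since $N\phi\to0$, the linear change from $(\theta\cdot z,\theta^\perp\!\cdot z/N)$ to $(x,y/N)$ tends to the identity. For fixed $u_1,\dots,u_r$, the functionals in (2) are bounded by $C\|\hat\Theta\|_1$ uniformly in $N$. Therefore
$$L(F\circ g_{Y,j},u_1,\dots,u_r)\to\gamma$$
as $|v|\to\infty$, uniformly in $Y$ and $j$. Lemma 3(i) with $E=\{(x,y):(x,y/N)\in E_1\}$ gives $|\gamma|\le C\epsilon^a$. So $\gamma=0$. ∎

### Proof of Theorem 7

We compare the two orders of integration in Lemma 4. Write $\kappa_\theta=R^0_\theta L$, $\lambda_{\theta'}=R^1_{\theta'}L$ and $z'=(z_2,\dots,z_r)$. The two lines are $\theta\cdot z_0=s$ and $\theta'\cdot z_1=t$.

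Call a nonparallel pair $(\theta,\theta')$ *good* if Lemma 4 and the line condition hold for it. Almost every pair is good, and we discard null sets of directions as we go. All decompositions into delta terms below come from Lemma 1.

**Step 1: Lines through one point.** On $\mathbb R\times\Omega_r$, the distribution $\kappa_\theta$ is supported in $\bigcup_j\{s=\theta\cdot z_j\}$. Where $s\ne\theta\cdot z_j$ for all $j\ge2$, we thus have
$$\kappa_\theta=\delta(s-\theta\cdot z_1)\,\sigma^\theta(z_1,z').$$
Likewise $\lambda_{\theta'}=\delta(t-\theta'\cdot z_0)\,\tilde\sigma^{\theta'}(z_0,z')$ where $(z_0,z')\in\Omega_r$ and $t\ne\theta'\cdot z_j$ for all $j\ge2$.

Test the identity $R^1_{\theta'}\kappa_\theta=R^0_\theta\lambda_{\theta'}$ where $z'\in\Omega_{r-1}$ and both lines miss $z'$. This gives $\sigma^\theta=\tilde\sigma^{\theta'}$ on their common domain. A given point of $\Omega_r$ lies in these domains for all but finitely many directions. Hence almost all $\sigma^\theta$ and $\tilde\sigma^{\theta'}$ are restrictions of a single tame distribution $\sigma_1$ on $\Omega_r$.

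Define $\sigma_2,\dots,\sigma_r$ in the same way, and put
$$\kappa'_\theta=\kappa_\theta-\sum_{j=1}^r\delta(s-\theta\cdot z_j)\,\sigma_j\quad\text{on }\mathbb R\times\Omega_r.$$
This distribution is tame, and it is supported where the line contains at least two of the points. We show that it vanishes.

**Step 2: Lines through two points.** Let
$$W_{\theta'}=\{(t,z'):z'\in\Omega_{r-1},\ t\ne\theta'\cdot z_j\text{ for all }j\ge2\}.$$
On $\mathbb R^2\times W_{\theta'}$, the support of $\lambda_{\theta'}$ lies in the disjoint sets $\{\theta'\cdot z_0=t\}$ and $\{z_0=z_j\}$, $j\ge2$. Hence
$$\lambda_{\theta'}=\delta(t-\theta'\cdot z_0)\,\sigma_1(z_0,z')+\sum_{j\ge2}\delta(z_0-z_j)\,e_j(t,z').$$

Let $P_N$ denote integration in $z_1$ over the line $\theta'\cdot z_1=t$ against $\psi(\theta'^\perp\!\cdot z_1/N)$. Put $D_{j,N}=e_j-P_N\sigma_j$, which does not depend on $\theta$. In the relation $P_N\kappa_\theta\to R^0_\theta\lambda_{\theta'}$, the terms with $\sigma_1$ cancel. What remains is
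$$P_N\kappa'_\theta-\sum_{j\ge2}\delta(s-\theta\cdot z_j)\,D_{j,N}\longrightarrow0\quad\text{on }\mathbb R\times W_{\theta'}.\tag{3}$$

Let $V_\theta$ be the set of $z'$ for which $\theta\cdot z_2,\dots,\theta\cdot z_r$ are distinct. Over $V_\theta$, the support of $\kappa'_\theta$ lies in the disjoint sets $\{s=\theta\cdot z_1=\theta\cdot z_j\}$, $j\ge2$. Parametrize the $j$th set by $z_1=z_j+\tau\theta^\perp$, $\tau\neq0$. Let $c^\theta_j(\tau,z')$ be the coefficient of $\kappa'_\theta$ on it.

Each of these sets meets the line of integration once, so over $V_\theta$ the sequence $P_N\kappa'_\theta$ is locally constant for large $N$. By (3), $D_{j,N}$ converges over $V_\theta$. These sets cover $\Omega_{r-1}$ as $\theta$ varies, so $D_{j,N}$ has a limit $D_j^{\theta'}$ on all of $W_{\theta'}$. Moreover,
$$c^\theta_j(\tau,z')=|d|\,D^{\theta'}_j(\theta'\cdot z_j+d\tau,\,z'),\qquad d=\theta'\cdot\theta^\perp,\tag{4}$$
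wherever $z'\in V_\theta$ and the argument on the right lies in $W_{\theta'}$.

**Step 3: The coefficients are multiples of $1/|\tau|$.** Take $j=2$ and put $C^\theta=|\tau|\,c_2^\theta$. Apply (4) to the four pairs formed from $\theta_1,\theta_2$ and $\theta',\theta''$. This gives
$$C^{\theta_1}(\tau,z')=C^{\theta_2}\Big(\frac{\theta'\cdot\theta_1^\perp}{\theta'\cdot\theta_2^\perp}\,\tau,z'\Big)=C^{\theta_1}(q\tau,z'),\qquad q=\frac{(\theta'\cdot\theta_1^\perp)(\theta''\cdot\theta_2^\perp)}{(\theta'\cdot\theta_2^\perp)(\theta''\cdot\theta_1^\perp)}.\tag{5}$$
These identities hold near a point $(\tau,z')$ with $\tau\neq0$ and $z'\in V_{\theta_1}$, provided that $z'\in V_{\theta_2}$ and, for all $l\ge2$,
$$\theta'\cdot(z_2+\tau\theta_1^\perp-z_l)\ne0,\qquad\theta''\cdot(z_2+q\tau\theta_1^\perp-z_l)\neq0 .$$

The cross-ratio $q$ is a projective coordinate for $\theta''$. By Fubini's theorem, for almost every $(\theta_1,q)$, all four pairs are good for almost every $(\theta_2,\theta')$. At a given point $(\tau,z')$, the provisos exclude only a null set of $(\theta_2,\theta')$, because the vectors in brackets are nonzero.

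So for almost every $\theta_1$, the distribution $C^{\theta_1}$ is invariant under $\tau\mapsto q\tau$ for almost every $q$. By continuity it is invariant for all $q\neq0$, so it does not depend on $\tau$. By (5) it does not depend on the direction either. We write it as $C(z')$.

**Step 4: The coefficients vanish.** Fix two nonparallel directions $\theta_1,\theta_2$ for which Step 3 holds, and let $\varphi\in C_c^\infty(V_{\theta_1}\cap V_{\theta_2})$. Choose $\rho>0$ with $|\theta_i\cdot(z_l-z_2)|>2\rho$ on $\operatorname{supp}\varphi$ for $i=1,2$ and $l\ge3$. Take $\chi\in C_c^\infty(-2\rho,2\rho)$ equal to 1 on $[-\rho,\rho]$. On the disc of radius $\rho$, define
$$\langle U_i,h\rangle=\big\langle\kappa_{\theta_i},\ \chi(s-\theta_i\cdot z_2)\,h(z_1-z_2)\,\varphi(z')\big\rangle .$$
These distributions are tame on the whole disc, including its centre. So $|\langle U_i,h\rangle|\le A\|\hat h\|_1$ for some constant $A$ and all $h$ supported in the disc of radius $\rho/2$.

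If $h$ vanishes near 0, the terms with $\sigma_1$ and $\sigma_2$ are the same for $i=1,2$, and $\chi$ removes the terms with $j\ge3$. Hence
$$\langle U_1-U_2,h\rangle=\langle C,\varphi\rangle\int\big(h(\tau\theta_1^\perp)-h(\tau\theta_2^\perp)\big)\frac{d\tau}{|\tau|}.$$
For small $a>a'>0$, take
$$h(w)=\big(\psi(\theta_1^\perp\!\cdot w/a)-\psi(\theta_1^\perp\!\cdot w/a')\big)\,\psi(\theta_1\cdot w/\epsilon),$$
with $\epsilon$ so small that $h$ vanishes on $\mathbb R\theta_2^\perp$. Then $\|\hat h\|_1\le2\|\hat\psi\|_1^2$, while the integral equals $2\log(a/a')$. Letting $a'\to0$ gives $\langle C,\varphi\rangle=0$.

Thus $c^\theta_j=0$ for all $j$ and almost every $\theta$. By (4), $D_j^{\theta'}=0$. So for almost every pair, (3) becomes
$$P_N\kappa'_\theta\longrightarrow0\quad\text{on all of }\mathbb R\times W_{\theta'}.\tag{6}$$
The same holds with any of $z_2,\dots,z_r$ in the role of $z_1$.

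**Step 5: Lines through any number of points.** Fix $\theta$ such that (6) and its analogues hold for almost every $\theta'$, and suppose that $\kappa'_\theta\ne0$. Choose $(s^*,z^*)$ in its support with as few $z_j^*$ on the line as possible. We may assume that $z_1^*$ is one of them.

For $(s,z')$ near $(s^*,z'^*)$, the points that were off the line remain off it. By minimality, $z_1$ lies on the line at every point of the support with such $(s,z')$. There we have $\kappa'_\theta=\delta(s-\theta\cdot z_1)\,\mu(z_1,z')$.

Choose $\theta'$ satisfying (6) with $(\theta'\cdot z_1^*,z'^*)\in W_{\theta'}$. Near $(s^*,\theta'\cdot z_1^*,z'^*)$, the limit of $P_N\kappa'_\theta$ is $\mu$ in the coordinates $(s,t)=(\theta\cdot z_1,\theta'\cdot z_1)$. By (6), $\mu$ vanishes near $z^*$, a contradiction. Hence $\kappa'_\theta=0$ for almost every $\theta$.

**Step 6: Inversion.** For $\varphi\in C_c^\infty(\Omega_r)$, write
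$$\langle L,f\otimes\varphi\rangle=\int\hat f(\zeta)\,S(\zeta)\,d\zeta,$$
where $S(\zeta)$ is the integral of $\mathfrak n\hat\varphi$ with $\zeta_0=\zeta$ held fixed. The identity $\kappa'_\theta=0$ says that
$$S(\zeta)=\sum_j\langle\sigma_j,e^{2\pi i\zeta\cdot z_j}\varphi\rangle$$
almost everywhere on $\mathbb R\theta$. By polar coordinates, this holds almost everywhere in the plane. Therefore $L=\sum_j\delta(z_0-z_j)\,\sigma_j$ on $\mathbb R^2\times\Omega_r$, and $L$ vanishes on $\Omega_{r+1}$. ∎
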